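\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\jet}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}

\title{\bf Maximal entropy without eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership in a moment body, a linear image of the trace-one positive semidefinite matrices, can be certified by a state of maximal entropy. The dual gradient method finds this state at the price of one eigendecomposition per iteration. Random probes are much cheaper, but the matrix exponential turns their noise into bias. We show that this bias cancels to any prescribed order, at a constant cost in variance, if the probes are averaged with complex weights. Suppose that the state has size $n$ and bounded condition number. Then $\widetilde O((1+\sigma)/\epsilon^2)$ probes yield its logarithm within $\epsilon$ in spectral norm, its entropy and any bounded observable within $O(\epsilon/\sqrt n)$, and a membership certificate that satisfies all the equations exactly. Here $\sigma$ is the spectral norm of the sum of the squares of the orthonormalized data matrices, about $m/n$ for $m$ evenly spread constraints. For entropic semidefinite programs accessed through matrix-vector products, the order $\sigma/\epsilon^2$ is optimal. With block-diagonal constraints and a fixed temperature, the conditioning hypothesis holds automatically.
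\end{abstract}

\section{Introduction}

First-order methods for semidefinite programming avoid Newton systems, but most of them still diagonalize a dense matrix at every iteration. When the data are sparse, this step dominates both time and memory.

Henrion \cite{hen} studies this situation for the moment body membership problem, which asks for a trace-one positive semidefinite matrix with $m$ prescribed linear moments. He orthonormalizes the data and minimizes the log-partition function dual to entropy maximization. His matrix completion experiments are limited by the eigendecompositions. He suggests replacing them by random probes, observes that this brings a tradeoff between bias and variance, and leaves open the question of when probing is better than exact spectral computation.

The difficulty is specific. Probing gives an unbiased gradient, but the next gradient is evaluated at a noisy point. After two steps with $r$ probes each, the iterate carries a bias of order $1/r$. The projection onto the constraints can concentrate this bias on a few eigenvalues and multiply it by $\sqrt n$. A small average error is then of no use for a certificate, because positive semidefiniteness is decided by the worst eigenvalue.

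In this paper we remove the tradeoff. We average the probes with complex weights whose sum is one and whose next power sums vanish. The iterates become complex, their mean follows the exact iteration, and only fluctuations remain. We prove that, in spectral norm, these fluctuations are governed by one number $\sigma$ that can be read off the pre-conditioned data. This holds for a general nonexpansive spectral iteration, with no conditioning hypothesis (Theorem~\ref{track}). For a well-conditioned state of maximal entropy, about $1+\sigma$ probes then replace the $n$ eigenvectors, even for an exact certificate (Theorem~\ref{main}). In the matrix-vector model, this order cannot be improved for spectral accuracy (Theorem~\ref{lower}).

Sketching the matrix exponential goes back to Arora and Kale \cite{ak}; see also \cite{cdst,ytfuc}. The guarantees there concern approximate feasibility and depend on the width or scale of the problem. The closest works are those of Lindsey \cite{lin} and of Cai and Lindsey \cite{cl}. They combine entropic duals with Hutchinson's estimator \cite{hut}, and the latter proves dimension-independent decay of the gradient in norms adapted to the problem. Probing is also the basis of stochastic density functional theory \cite{bnr}.

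Several of our tools have predecessors. Stefanski \cite{ste} used imaginary noise to debias a function of a normal mean, and Koltchinskii and Zhilova \cite{kz} developed high-order bias reduction in large dimension. The zeros of the Taylor polynomials of the exponential, which give our weights, were studied by Szeg\H{o} \cite{sze} and underlie complex time steps for differential equations \cite{gjm}. Projecting an approximate certificate onto the equations is the rounding step of Peyrl and Parrilo \cite{pp}. Our lower bound follows the rotational invariance method of \cite{bhsw,amsel}. The new points are the cancellation of bias along an entire iteration and the resulting spectral norm estimates for arbitrary constraints.

\subsection{Outline}

Section~2 states the main result. Section~3 introduces the complex weights. Section~4 shows that the random iteration tracks the exact one, and Section~5 derives the membership oracle. Section~6 gives the lower bound. Section~7 treats block-diagonal constraints and matrix completion.

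\subsection{Notations}

$\S^n$ denotes the real symmetric matrices of size $n\ge2$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The transpose $M^T$ involves no conjugation, and $M^*$ is the adjoint. For a random matrix or vector, $\|Y\|_p:=(\E\|Y\|^p)^{1/p}$. The letter $c$ denotes positive absolute constants. The notation $\widetilde O$ hides a fixed power of $\log(2n\kappa\beta/\epsilon)$, with the parameters defined below. Arithmetic is exact.

\section{The maximum entropy problem}

\begin{assumption}\label{ortho}
The matrices $A_1,\dots,A_m\in\S^n$ are orthonormal, and their span contains $I$.
\end{assumption}

This is the output of the pre-conditioning algorithm of \cite{hen}, with $I/\sqrt n$ appended to carry the trace constraint. For complex $X$ and $y$, put
\[
\cA(X):=(\tr A_iX)_{i},\qquad A(y):=\sum_iy_iA_i,\qquad \Pi X:=A(\cA(X)).
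\]
Then $|\cA(X)|\le\|X\|_F$ and $\|A(y)\|_F=|y|$. Two numbers describe the data:
\[
\boxed{\ \sigma:=\Bigl\|\sum_{i=1}^mA_i^2\Bigr\|,\qquad
\gamma:=\max\{\|\Pi X\|:X\in\S^n,\ \|X\|\le1\}.\ }
\]
They satisfy $m/n\le\sigma\le(n+1)/2$ and $1\le\gamma\le\sqrt n$. We abbreviate $\bs:=1+\sigma$.

More generally, an orthonormal family $(O_i)$ in $\S^n$ has a projector $\Pi'E:=\sum_i\tr(O_iE)O_i$ and a parameter $\sigma':=\|\sum_iO_i^2\|$. By Cauchy--Schwarz,
\begin{equation}\label{cs}
\|\Pi'E\|\le\sqrt{\sigma'}\,\|E\|_F .
\end{equation}

The moment body is $\mathscr M:=\{\cA(X):X\succeq0,\ \tr X=1\}$. Given $b\in\mathscr M$ and $C\in\S^n$, let $X^\star$ be the solution of
\[
\boxed{\ \min_{X\succeq0}\ \tr(CX)+\tr(X\log X)\quad\text{s.t.}\quad\cA(X)=b.\ }
\]
The membership problem is the case $C=0$. A cost matrix divided by a temperature gives a point of the entropic central path. Put $\beta:=1+\|C\|$.

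\begin{assumption}\label{cond}
Numbers $0<\lambda\le\Lambda$ are known such that $\lambda I\preceq X^\star\preceq\Lambda I$. We put $\kappa:=\Lambda/\lambda$.
\end{assumption}

With $H(y):=A(y)-C$, the optimality conditions give $y^\star\in\R^m$ such that
\[
X^\star=\Lambda\exp H^\star,\qquad H^\star:=H(y^\star),\qquad -(\log\kappa)I\preceq H^\star\preceq0 .
\]
A \emph{product} is one evaluation of $A(y)v$, $Cv$ or $\cA(uv^T)$ for vectors $u,v$. A \emph{probe} is the application to one vector of a function of $H(y)$, followed by a bounded number of products. The function will be the exponential or a clipped variant of it.

\begin{theorem}[membership by probing]\label{main}
Let Assumptions~\ref{ortho} and~\ref{cond} hold and let $0<\epsilon\le1/(10\kappa)$. Algorithm~\ref{algo} uses
\[
\boxed{\ \widetilde O\Bigl(\beta^2\kappa^3\,\frac{1+\sigma}{\epsilon^2}\Bigr)\ \text{probes},\ }
\]
each of which can be implemented with $\widetilde O(\beta\gamma)$ products. It returns $\hat y\in\mathbb C^m$, $e\in\R^m$ and a real matrix $V$ with $\widetilde O(\beta^2\kappa^2\bs/\epsilon^2)$ columns. Put $\hat H:=H(\hat y)$ and $\hat X:=\Lambda\,\mathrm{Re}\exp\hat H$. For each fixed $O\in\S^n$, the following hold with probability at least $1-\epsilon^2/n$.
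\begin{enumerate}
\item[(i)] Spectral accuracy: $\|\hat H-H^\star\|\le\epsilon$.
\item[(ii)] Observables: both $|\tr O(\hat H-H^\star)|$ and $\Lambda^{-1}|\tr O(\hat X-X^\star)|$ are at most $\epsilon\|O\|_F/\sqrt{\bs}$.
\item[(iii)] Exact certificate: the matrix $X:=VV^T+\frac\lambda2I+A(e)$ satisfies $\cA(X)=b$, and $\|A(e)\|\le0.3\lambda$. Hence $X\succ0$ and $\tr X=1$.
\end{enumerate}
\end{theorem}

Since $\Lambda\le\kappa/n$, part (ii) gives $\tr(OX^\star)$ within $\epsilon\kappa/\sqrt n$ whenever $\|O\|\le1$. For $C=0$, the maximal entropy equals $-\log\Lambda-b^Ty^\star$. Taking $O=X^\star$ shows that $-\log\Lambda-b^T\hat y$ approximates it within $\epsilon\sqrt{\kappa/n}$. A bias of order $1/r$ would exclude both estimates unless $r$ were of order $\sqrt n$.

\section{Probes with complex weights}

Let $g_1,\dots,g_r$ be independent standard Gaussian vectors in $\R^n$. The usual estimator of $\cA(X)$ is $\cA(XW)$ with $W=\frac1r\sum_sg_sg_s^T$. The following example shows what goes wrong when it is used repeatedly.

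\begin{example}
Let $n=4q+2$ and $C=0$. The data consist of $I/\sqrt n$, of the $q$ diagonal matrices with entries $\pm1/\sqrt2$ in positions $2j-1,2j$ for $j\le q$, and of
\[
A_\circ:=(8q)^{-1/2}\,\mathrm{diag}\bigl(I_{2q},\,-I_{2q},\,\sqrt{2q},\,-\sqrt{2q}\bigr).
\]
Then $\sigma\le1$. Take $X^\star=I/n$, and start the iteration
\[
y_{k+1}=y_k-\cA(e^{A(y_k)}W_k)+\cA(I)
\]
at its exact solution $y_0=0$, with independent copies $W_k$ of the usual average.

The matrix $A(y_1)=\Pi(I-W_0)$ is diagonal. Put $\Sigma:=\sum_iA_i^2$. The chi-square moment generating function gives, for large $r$,
\[
\E\,(e^{A(y_1)})_{aa}=1+\frac{\Sigma_{aa}}r\,(1+O(1/r)).
\]
Here $\Sigma_{aa}=\frac12+O(1/q)$ on the first block and $\Sigma_{aa}=O(1/q)$ on the second. Since $\E A(y_2)=-\Pi(\E e^{A(y_1)}-I)$, its coefficient on $A_\circ$ is $-\sqrt{q/8}\;r^{-1}(1+O(1/r))$. This coefficient is also the difference of its last two diagonal entries. Hence $\|\E A(y_2)\|\ge c\sqrt n/r$, although the problem is perfectly conditioned.
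\end{example}

The leading bias is proportional to the sum of the squared weights, which is at least $1/r$ for real weights. Complex weights can make it vanish.

\begin{lemma}[weights]\label{weights}
Let $K$ divide $r$, and let $t_1,\dots,t_K$ be the zeros of $\sum_{j=0}^Kt^j/j!$. Let $w_1,\dots,w_r$ list each number $-K/(rt_j)$ exactly $r/K$ times. Then $|w_s|\le4/r$, and the random matrix
\begin{equation}\label{W}
\boxed{\ W:=\sum_{s=1}^rw_s\,g_sg_s^T\ }
\end{equation}
satisfies $\E\,P(W)=P(I)$ for every polynomial $P$ of degree at most $K$ in the entries.
\end{lemma}

\begin{proof}
For $|t|\le K/4$,
\[
\Bigl|\sum_{j>K}t^j/j!\Bigr|\le4^{-K-1}e^K<e^{-K/4}\le|e^t| .
\]
Hence $|t_j|>K/4$, which bounds the weights. Taking logarithms in $\prod_j(1-t/t_j)=e^t+O(t^{K+1})$ gives
\[
\sum_sw_s=1,\qquad\sum_sw_s^j=0\quad(2\le j\le K).
\]
A joint cumulant of order $j$ of entries of $W$ equals $\sum_sw_s^j$ times the corresponding cumulant of $g_1g_1^T$. So all cumulants of $W-I$ of orders $1,\dots,K$ vanish, and so do its moments of these orders.
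\end{proof}

Note that $\sum_s|w_s|^2\le16/r$ for every $K$. From now on $W$ denotes the matrix \eqref{W}.

We use two classical inequalities. The first is the noncommutative Khintchine inequality \cite{lp}, in the following form. Let $Y=\sum_a\zeta_aY_a$, where the $Y_a$ are fixed complex $d_1\times d_2$ matrices and the $\zeta_a$ are independent signs or standard Gaussians. For $p\ge\max\{2,\log(d_1+d_2)\}$,
\begin{equation}\label{nck}
\|Y\|_p\le c\sqrt p\,\max\{\|\E YY^*\|,\|\E Y^*Y\|\}^{1/2}.
\end{equation}
The second is the Maurey--Pisier inequality \cite[Thm.~2.2]{pis}. If $Y$ is a centered polynomial of a standard Gaussian vector, with values in a normed space, and $g'$ is an independent copy of that vector, then $\|Y\|_p\le\frac\pi2\|DY[g']\|_p$.

Below, $D$ denotes the derivative with respect to all the real Gaussian variables. It is regarded as a complex linear operator, with the Euclidean or Frobenius norm on its range.

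\begin{lemma}[fluctuations]\label{poinc}
Let $E$ be a centered complex $n\times n$ matrix that depends polynomially on a standard Gaussian vector. For every orthonormal family and every $p\ge\max\{2,\log2n\}$,
\[
\|\Pi'E\|_p\le c\sqrt{p\,\sigma'}\;\|DE\|_p .
\]
\end{lemma}

\begin{proof}
Apply the Maurey--Pisier inequality and condition on the original vector. Then $Y:=\Pi'DE[g']=\sum_i\xi_iO_i$ is a Gaussian series, and $G:=\E\,\xi\xi^*\preceq\|DE\|^2I$. Hence
\[
\E YY^*=\sum_{i,j}G_{ij}O_iO_j\preceq\|DE\|^2\sum_iO_i^2 .
\]
The same bound holds for $\E Y^*Y$. Now use \eqref{nck}.
\end{proof}

For a vector $x$, let $M(x):=[A_1x\ \cdots\ A_mx]$. For complex matrices $U,V$, let $\mathbf M_V$ be the vertical stack of $M(Vg_1),\dots,M(Vg_r)$, and put
\[
Z(U,V;W):=[\tr(A_iUA_jVW)]_{i,j}.
\]
Clearly $\|Z(U,V;I)\|\le\|U\|\|V\|$.

\begin{lemma}[one batch of probes]\label{batch}
Let $r\ge\sigma$, $p\ge\log(2n^2r)$ and $\|U\|,\|V\|\le1$. Then
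\[
\|\mathbf M_V\|_p\le c\sqrt{pr},\qquad
\|D\cA(VW)\|_p\le c\sqrt{p/r},\qquad
\|Z(U,V;W-I)\|_p\le c\,p^{3/2}\sqrt{\bs/r}.
\]
\end{lemma}

\begin{proof}
We have $\E|M(Vg_s)y|^2=\|A(y)V\|_F^2\le|y|^2$ and
\[
\E\,M(Vg_s)M(Vg_s)^*=\sum_jA_jVV^*A_j\preceq\sigma I .
\]
So \eqref{nck} gives the first bound. Since $r^{1/p}\le e$, it also gives
\begin{equation}\label{maxM}
\bigl\|\max_s\|M(Vg_s)\|\bigr\|_{2p}\le c\sqrt{p\bs}.
\end{equation}
The second bound follows from the first, from $|w_s|\le4/r$, and from
\[
D\cA(VW)[g']=\sum_sw_s\bigl(M(Vg_s)^Tg_s'+M(g_s)^TVg_s'\bigr).
\]
For the third, write $Z(U,V;W-I)=\sum_sw_s(Z_s-\E Z_s)$ with $Z_s:=M(g_s)^TU\,M(Vg_s)$. We have
\[
\Bigl\|\sum_sZ_sZ_s^*\Bigr\|\le\max_s\|M(Vg_s)\|^2\|\mathbf M_I\|^2,\qquad
\Bigl\|\sum_sZ_s^*Z_s\Bigr\|\le\max_s\|M(g_s)\|^2\|\mathbf M_V\|^2 .
\]
Symmetrize with independent signs and apply \eqref{nck} to the signs. H\"older's inequality, \eqref{maxM} and the first bound finish the proof.
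\end{proof}

\section{Convergence analysis}

This section does not use Assumption~\ref{cond}. Let $\omega(t)=\sum_ja_je^{i\xi_jt}$, with real frequencies $\xi_j$, be real-valued and $1$-Lipschitz on $\R$. Let $B\ge1$ satisfy
\begin{equation}\label{B}
\sum_j|a_j|(1+|\xi_j|)^2e^{|\xi_j|/B}\le B .
\end{equation}
Given $\bar b\in\R^m$ and independent copies $W_0,\dots,W_{T-1}$ of $W$, we compare the exact and the random iteration, both started at $0$:
\begin{align}
y_{k+1}&=F(y_k):=\cA\bigl(\omega(H(y_k))+C\bigr)+\bar b,\label{exact}\\
\hat y_{k+1}&=\cA\bigl((\omega(H(\hat y_k))+C)\,W_k\bigr)+\bar b.\label{random}
\end{align}
One random step takes $r$ probes. A real function has the same Lipschitz constant on $\S^n$, in Frobenius norm, as on $\R$ \cite[Lem.~VII.5.5]{bha}. Hence $F$ is nonexpansive on $\R^m$. Write $H_k:=H(y_k)$ and $\hat H_k:=H(\hat y_k)$.

\begin{theorem}[tracking]\label{track}
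There is an absolute constant $c_0$ with the following property. Put
\[
N:=nrT,\qquad\rho:=\frac{c_0K^4TB\beta}{\sqrt r},
\]
and suppose that $K\ge20\log N$ and $8BT\rho\sqrt{\bs}\le1$. Fix an orthonormal family in $\S^n$. With probability at least $1-1/N$,
\[
\boxed{\ \max_{k\le T}\|\hat H_k-H_k\|\le2\rho\sqrt{\bs},\qquad
\|\Pi'(\hat H_T-H_T)\|\le2\rho\sqrt{\sigma'},\ }
\]
and, if $H_T\preceq I$, also $\|\Pi'(\exp\hat H_T-\exp H_T)\|\le2\rho\sqrt{\sigma'}$.

The same holds if $\omega$ is replaced in \eqref{random} by a polynomial $\tilde\omega$ such that $\|\tilde\omega(H)-\omega(H)\|\le N^{-14}$ for every complex $H$ within spectral distance $1$ of some $H_k$.
\end{theorem}

The map $F$ need not be nonexpansive in spectral norm, so errors cannot be added step by step in that norm. Instead we expand the iterate in powers of the noise. Its first $K$ coefficients are centered. By Lemma~\ref{poinc}, their spectral norms are controlled by the Euclidean norms of their derivatives, and these propagate well under $F$.

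The hypothesis implies $r\ge c_0^2\bs B^2\beta^2$. In particular $r\ge\sigma$, and $N$ is large when $c_0$ is.

\subsection{Expansion in the noise}

Replace $W_k$ in \eqref{random} by $I+z(W_k-I)$, with $z\in\mathbb C$. The $k$-th iterate becomes an entire function of $z$, equal to $y_k$ at $z=0$. Write its Taylor polynomial of degree $K$ as
\[
y_k+\delta_k(z),\qquad\delta_k(z)=\sum_{j=1}^K\delta_k^{(j)}z^j .
\]
The coefficient $\delta_k^{(j)}$ is a homogeneous polynomial of degree $j$ in the entries of $W_0-I,\dots,W_{k-1}-I$. By Lemma~\ref{weights} and independence,
\begin{equation}\label{centered}
\E\,\delta_k^{(j)}=0\qquad(1\le j\le K).
\end{equation}

In this subsection we compute modulo $z^{K+1}$. For a series $Y=\sum_jY^{(j)}z^j$ with random matrix coefficients and deterministic $Y^{(0)}$, put
\[
\jet Y:=\|Y^{(0)}\|+\sum_{j=1}^K4^j\,\|Y^{(j)}\|_{K^2/j}.
\]
The exponents are chosen so that H\"older's inequality gives $\jet{YY'}\le\jet Y\jet{Y'}$. They all lie in $[K,K^2]$, where Lemmas~\ref{poinc} and~\ref{batch} apply.

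\begin{lemma}\label{series}
Under the hypotheses of Theorem~\ref{track}, $\jet{\Pi'A(\delta_k)}\le\rho\sqrt{\sigma'}$ for every $k\le T$ and every orthonormal family. If $H_T\preceq I$, the series $\mathcal E:=\exp(H_T+A(\delta_T))-\exp H_T$ satisfies $\jet{\Pi'\mathcal E}\le\rho\sqrt{\sigma'}$.
\end{lemma}

\begin{proof}
Put $u_k:=\jet{A(\delta_k)}$ and $v_k:=\jet{D\delta_k}$. By \eqref{centered} and Lemma~\ref{poinc},
\begin{equation}\label{uv}
\jet{\Pi'A(\delta_k)}\le c_1K\sqrt{\sigma'}\,v_k,\qquad\text{in particular}\quad u_k\le c_1K\sqrt\sigma\,v_k .
\end{equation}
Take the absolute constant $c_1$ at least as large as the constants in Lemma~\ref{batch}. Put
\[
\eta:=c_1K^3/\sqrt r,\qquad v:=11\,T\eta B\beta,
\]
and choose $c_0$ so that $e^2c_1Kv\le\rho$ and $4\eta\le\rho$. We prove by induction that $v_k\le v$. We have $v_0=0$. If $v_k\le v$, then $u_k\le\rho\sqrt{\bs}\le1/(8BT)$.

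\smallskip\noindent{\bf The Jacobian.}
By Duhamel's formula, the Jacobian of $y\mapsto\cA(\omega(H(y))W)$ at a point where $H(y)=H$ is
\[
\Gamma(H,W):=\sum_jia_j\xi_j\int_0^1Z\bigl(e^{i\theta\xi_jH},e^{i(1-\theta)\xi_jH};W\bigr)\,d\theta .
\]
Since $F$ is nonexpansive, $\|\Gamma(H_k,I)\|\le1$. Let $H:=H_k+A(\delta_k)$. The matrices $e^{i\xi H_k}$ are unitary for real $\xi$, so the Dyson expansion gives
\[
\jet{e^{i\xi H}}\le e^{|\xi|u_k},\qquad\jet{e^{i\xi H}-e^{i\xi H_k}}\le e^{|\xi|u_k}-1 .
\]
Together with \eqref{B}, this yields
\begin{equation}\label{mean}
\jet{\omega(H)+C}\le B\beta,\qquad\jet{\Gamma(H,I)}\le1+Bu_k .
\end{equation}

The series $H$ is independent of $W_k$, and $Z$ is bilinear in $(U,V)$. We apply Lemma~\ref{batch} to each pair of coefficients, conditionally on $W_0,\dots,W_{k-1}$. Multiplication by $z$ costs a factor $4$ and lowers the exponent of integrability. Therefore
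\begin{equation}\label{noise}
\jet{z\,\Gamma(H,W_k-I)}\le4B\eta\sqrt{\bs},\qquad
\jet{z\,D_k\cA((\omega(H)+C)W_k)}\le4\eta B\beta,
\end{equation}
where $D_k$ differentiates only the Gaussian variables of $W_k$.

\smallskip\noindent{\bf The recursion.}
The chain rule reads
\[
D\delta_{k+1}=\bigl(\Gamma(H,I)+z\,\Gamma(H,W_k-I)\bigr)D\delta_k+z\,D_k\cA((\omega(H)+C)W_k).
\]
Hence
\[
v_{k+1}\le\bigl(1+Bu_k+4B\eta\sqrt{\bs}\bigr)v_k+4\eta B\beta\le(1+1/T)v_k+4\eta B\beta .
\]
Iterating from $0$ gives $v_{k+1}\le4eT\eta B\beta\le v$. The first claim now follows from \eqref{uv}.

\smallskip\noindent{\bf The exponential.}
The coefficients of $\mathcal E$ are centered, for the same reason as in \eqref{centered}. If $H_T\preceq I$, the Dyson expansion gives $\jet{e^{\theta(H_T+A(\delta_T))}}\le e^{2\theta}$ for $0\le\theta\le1$. By Duhamel's formula, $\jet{D\mathcal E}\le e^2v$. Lemma~\ref{poinc} completes the proof.
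\end{proof}

\subsection{The remainder}

\begin{proof}[Proof of Theorem~\ref{track}]
Call a series $Y$ without constant term \emph{typical} if $\|Y^{(j)}\|\le2^j\|Y^{(j)}\|_{K^2/j}$ for $1\le j\le K$. By Markov's inequality, this fails with probability at most $K2^{-K^2}$. A typical series, viewed as a polynomial of degree $K$, has norm at most $\jet Y$ on the disk $|z|\le2$.

Also $\E\|W_k\|\le4n$. So, outside an event of probability $1/(5N)$, all the $A(\delta_k)$ and the two series $\Pi'A(\delta_T)$ and $\Pi'\mathcal E$ are typical, and $\|W_k\|\le40N^2$ for every $k$.

\smallskip\noindent{\bf The truncated series almost solves the recursion.}
Consider the entire function
\[
d_k(z):=\cA\Bigl(\bigl(\omega(H_k+A(\delta_k(z)))+C\bigr)\bigl(I+z(W_k-I)\bigr)\Bigr)-\cA(\omega(H_k)+C)-\delta_{k+1}(z).
\]
It vanishes to order $K+1$ at $0$. Suppose that $A(\delta_k)$ and $A(\delta_{k+1})$ are typical and that $\|W_k\|\le40N^2$. Then $|d_k(z)|\le85\sqrt n\,B\beta N^2\le N^3$ for $|z|\le2$. The Schwarz lemma gives
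\[
|d_k(1)|\le2^{-K}N^3\le N^{-10}.
\]

\smallskip\noindent{\bf Stability.}
Put $x_k:=\hat y_k-y_k-\delta_k(1)$. Let $\mathscr E_k'$ be the event that $A(\delta_i)$ is typical for $i\le k$, and that $\|W_i\|\le40N^2$ and $|x_i|\le N^{-5}$ for $i<k$. Let $\mathscr E_k:=\mathscr E_k'\cap\{|x_k|\le N^{-5}\}$. Both events, and $x_k$, are independent of $W_k$.

On $\mathscr E_k$, every matrix $H$ on the segment from $H_k+A(\delta_k(1))$ to $\hat H_k$ satisfies $\|H-H_k\|\le1/(4BT)$. For such a fixed $H$, the computations behind \eqref{mean} and \eqref{noise} give
\[
\|\Gamma(H,W_k)\|_2\le1+\frac1{4T}+B\eta\sqrt{\bs}\le1+\frac1T .
\]
Now $x_{k+1}$ is the average of $\Gamma(H,W_k)x_k$ over this segment, plus $d_k(1)$, plus the error due to $\tilde\omega$. On $\mathscr E_{k+1}'$, the last two terms are each at most $N^{-10}$. Therefore
\[
\|x_{k+1}\mathbf 1_{\mathscr E'_{k+1}}\|_2\le(1+1/T)\,\|x_k\mathbf 1_{\mathscr E'_k}\|_2+2N^{-10}.
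\]
It follows that $\|x_k\mathbf 1_{\mathscr E_k'}\|_2\le6TN^{-10}$, so $\mathscr E_k'\setminus\mathscr E_k$ has probability at most $36T^2N^{-10}$. With probability at least $1-1/N$, all the events of the first paragraph hold and $|x_k|\le N^{-5}$ for every $k\le T$.

\smallskip\noindent{\bf Conclusion.}
We have $\hat H_k-H_k=A(\delta_k(1))+A(x_k)$ and $\rho\ge1/N$. The two boxed bounds follow from Lemma~\ref{series} and \eqref{cs}.

If $H_T\preceq I$, the function $\exp(H_T+A(\delta_T(z)))-\exp H_T$ has norm at most $2e^2$ on $|z|\le2$. By Cauchy's estimates, it differs at $z=1$ from $\mathcal E(1)$ by at most $2e^22^{-K}$. Thus
\[
\|\exp\hat H_T-\exp H_T-\mathcal E(1)\|_F\le2e^2\sqrt n\,2^{-K}+e^2N^{-5}\le\rho .
\]
Lemma~\ref{series} and \eqref{cs} give the last bound.
\end{proof}

\section{The membership oracle}

Put $\bar b:=b/\Lambda$ and $R:=\log\kappa$. With $\omega(t)=t-e^t$, the map $F$ would be a gradient step for the dual function $\tr\exp H(y)-\bar b^Ty$. Only the values of $\omega$ on the spectrum of $H^\star$ matter for the fixed point. We modify the others to make $F$ a global contraction.

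\begin{lemma}[clipping]\label{clip}
For $0<\tau<1$ there is a real periodic function $\omega$ with Lipschitz constant at most $1-1/(3\kappa)$, with $|\omega|\le R+2$, and with
\[
|\omega(t)-t+e^t|\le\tau\qquad(-R\le t\le0).
\]
It satisfies \eqref{B} with $B\le c\log^5(2\kappa/\tau)$.
\end{lemma}

\begin{proof}
Let $\ell:=c\log(2\kappa/\tau)$ with $c$ large, and $h:=1/\ell\le1$. On $[-R-\frac12,\frac12]$, put $\omega_0(t):=t-e^{t-h^2/2}$. On this interval,
\[
-\tfrac23\le\omega_0'\le1-\tfrac1{3\kappa},\qquad|\omega_0|\le R+2 .
\]
Extend $\omega_0$ with period $3(R+1)$ by affine interpolation. The new slope has modulus at most $\frac12$. Put $\omega(t):=\E\,\omega_0(t+hg)$ with $g$ standard normal. This preserves the sup bound and the Lipschitz bound.

The same smoothing takes $t-e^{t-h^2/2}$ to $t-e^t$. For $t\in[-R,0]$, the two integrands differ only when $|g|>1/(2h)$. By Cauchy--Schwarz, the error is at most $c(R+1)e^{-\ell^2/16}\le\tau$.

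Finally, $\xi_j=2\pi j/(3R+3)$ and $|a_j|\le(R+2)e^{-h^2\xi_j^2/2}$. So $\sum_j|a_j|(1+|\xi_j|)^2e^{h|\xi_j|}\le c\ell^5$, which gives \eqref{B}.
\end{proof}

We fix the parameters
\[
\tau:=\frac{\epsilon}{100\kappa n},\qquad
T:=\Bigl\lceil3\kappa\log\frac{20n(R+\beta)}\epsilon\Bigr\rceil,\qquad
K:=\Bigl\lceil c\log\frac{2n\kappa\beta}\epsilon\Bigr\rceil .
\]
Let $r$ be the least multiple of $K$ for which
\begin{equation}\label{choice}
\rho\sqrt{\bs}\le\min\Bigl\{\frac\epsilon4,\frac1{8BT}\Bigr\}.
\end{equation}
Since $\epsilon\le1/(10\kappa)$, we have $r=\widetilde O(\beta^2\kappa^2\bs/\epsilon^2)$. If the constant in $K$ is large, then $K\ge20\log N$.

\begin{algorithm}[H]
\caption{Maximal entropy by complex probing}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $A_1,\dots,A_m$, $b$, $C$, $\lambda$, $\Lambda$, $\epsilon$
\ENSURE $\hat y$, $V$, $e$ as in Theorem~\ref{main}
\STATE {\bf (Iterate)} Run $T$ steps of \eqref{random}, with the weights of Lemma~\ref{weights} and the function of Lemma~\ref{clip}. Put $\hat y:=\hat y_T$.
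\STATE {\bf (Sample)} Put $V:=r^{-1/2}S\,[g_1\cdots g_r]$ with fresh Gaussian vectors. Here $S$ is a real symmetric polynomial approximation of the square root of $\hat X-\frac\lambda2I$, with $\|S^2-\hat X+\frac\lambda2I\|\le\epsilon\Lambda$. It is applied to vectors and never formed.
\STATE {\bf (Project)} Put $e:=b-\cA(VV^T+\frac\lambda2I)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{main}]
{\bf Accuracy.}
Since $\bar b=\cA(\exp H^\star)$, Lemma~\ref{clip} gives $|F(y^\star)-y^\star|\le\sqrt n\,\tau$. Also $|y^\star|\le\sqrt n(R+\beta)$. The contraction property yields
\[
|y_T-y^\star|\le e^{-T/(3\kappa)}\sqrt n(R+\beta)+3\kappa\sqrt n\,\tau\le\frac\epsilon{12\sqrt n}\le\frac\epsilon{8\sqrt{\bs}} .
\]
In particular, $H_T\preceq I$ and $\|\exp H_T-\exp H^\star\|_F\le\epsilon/(2\sqrt{\bs})$.

Apply Theorem~\ref{track} twice: to the family $(A_i)$, and to the single matrix $O/\|O\|_F$. For the latter, $\|\Pi'E\|=\sqrt{\sigma'}\,|\tr OE|/\|O\|_F$. By \eqref{choice}, with probability at least $1-2/N$ we obtain (i), (ii) and
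\begin{equation}\label{moments}
\|\Pi(\hat X-X^\star)\|\le\epsilon\Lambda .
\end{equation}

\smallskip\noindent{\bf Certificate.}
The identity $\cA(X)=b$ holds by construction, because $\cA(A(e))=e$. By (i) and the Dyson expansion,
\[
\|\hat X-X^\star\|\le\Lambda(\exp\epsilon-1)\le0.11\lambda .
\]
So the spectrum of $\hat X-\frac\lambda2I$ lies in $[0.3\lambda,\Lambda]$. The binomial series of the square root then provides $S$, with degree $\widetilde O(\kappa)$. Now
\[
A(e)=\Pi(X^\star-\hat X)+\Pi(\hat X-\tfrac\lambda2I-S^2)+\Pi(S^2-VV^T).
\]
The first term is bounded by \eqref{moments}. We take the polynomial accurate enough that $\|S^2-\hat X+\frac\lambda2I\|_F\le\epsilon\Lambda$. Its degree remains $\widetilde O(\kappa)$, and the second term is at most $\epsilon\Lambda$.

Given $S$, the third term is centered, and its derivative has norm at most $\frac2r\|S\|\|\mathbf M_S\|$. Apply Lemmas~\ref{poinc} and~\ref{batch} with $p=K$, and then Markov's inequality. With probability at least $1-1/N$, this term is at most $cK\Lambda\sqrt{\sigma/r}\le\epsilon\Lambda$.

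Thus $\|A(e)\|\le3\epsilon\Lambda\le0.3\lambda$. The total probability of failure is at most $3/N\le\epsilon^2/n$.

\smallskip\noindent{\bf Cost.}
Step~1 takes $rT$ probes, and Steps~2 and~3 take $\widetilde O(\kappa r)$. Since
\[
A(y_{k+1})=\Pi\bigl(\omega(H_k)+C+\exp H^\star\bigr),
\]
we have $\|H_k\|\le\gamma(R+2+\beta)+\beta$. Truncate the Fourier series of $\omega$ at a frequency $\widetilde O(1)$, and replace each remaining exponential by its Taylor polynomial of degree $\widetilde O(\beta\gamma)$. This gives a polynomial $\tilde\omega$ as required in Theorem~\ref{track}.

A Taylor polynomial of $\exp\hat H$ of degree $\widetilde O(1)$ suffices in Step~2, and its error is absorbed in the tolerance on $S$. Hence each probe takes $\widetilde O(\beta\gamma)$ products.
\end{proof}

\section{A lower bound}

Let the $A_i$ be the standard orthonormal basis of the block-diagonal symmetric matrices with blocks of size $d$, and let $b=\cA(I/n)$. Then
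\[
\sum_iA_i^2=\sigma I,\qquad\sigma=\frac{d+1}2,\qquad m=n\sigma,\qquad\gamma=1 .
\]
For bounded $\beta$ and $\kappa$, Theorem~\ref{main} uses $\widetilde O(\sigma/\epsilon^2)$ products. This is optimal up to the logarithms.

\begin{theorem}\label{lower}
Let $Q\ge d$. There are $n\le18Q$ and a random $C$ with $\|C\|\le1$, satisfying Assumption~\ref{cond} with $\kappa=2$, with the following property. Every algorithm that accesses $C$ only through $Q$ adaptively chosen products $Cv$, $v\in\R^n$, returns a vector $\hat y$ with
\[
\E\|A(\hat y-y^\star)\|^2\ge10^{-5}\,\sigma/Q .
\]
\end{theorem}

\begin{proof}
Let $n\in[16Q,18Q]$ be a multiple of $2d$. Put $C:=tJ$, where $t=1/50$ and $J$ is uniformly distributed among the symmetric orthogonal matrices of trace zero.

\smallskip\noindent{\bf The solution reveals $\Pi J$.}
Let $\varphi(x):=e^x-1-x$. The map $Y\mapsto\Pi(tJ-\varphi(Y-tJ))$ preserves the block-diagonal matrices with $\|Y\|\le2t$, so it has a fixed point $Y$. This matrix satisfies $\Pi e^{Y-tJ}=I$. Hence $nX^\star=e^{Y-tJ}$, and we may take $\lambda=0.7/n$ and $\Lambda=1.4/n$. The matrices $Y$ and $A(y^\star)$ differ by a known multiple of $I$.

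With $Y_0:=-(\log\cosh t)I$, we have $e^{Y_0-tJ}=I-(\tanh t)J$. Therefore
\[
(\tanh t)\,\Pi J=Y-Y_0+\Pi\bigl(\varphi(Y-tJ)-\varphi(Y_0-tJ)\bigr).
\]
Since $|\varphi'|\le0.07$ on $[-3t,3t]$, this gives
\begin{equation}\label{reveal}
\Bigl\|\frac{Y-Y_0}{\tanh t}-\Pi J\Bigr\|_F\le0.1\,\|\Pi J\|_F .
\end{equation}

\smallskip\noindent{\bf The queries do not reveal $\Pi J$.}
Let $J'$ be a matrix of the same kind as $J$, of size $q$. By orthogonal invariance,
\[
\E(\tr OJ')^2=\frac{2q}{q^2+q-2}\Bigl(\|O\|_F^2-\frac{(\tr O)^2}q\Bigr)\qquad(O\in\S^q).
\]
In particular $\E\|\Pi J\|_F^2\le2m/n=2\sigma$.

Since $J^2=I$, the past queries and answers span an invariant subspace on which $J$ is known. We may assume that each new query is orthogonal to this subspace. Almost surely it adds a plane on which $J$ has eigenvalues $\pm1$. By invariance and induction, conditionally on the transcript, $J$ is again uniformly distributed on the orthogonal complement.

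Let $P$ be the projector onto the final complement, which has dimension $q=n-2Q$. Then
\[
\sum_i\|PA_iP\|_F^2\ge m-2\sigma\tr(I-P)\ge\tfrac34n\sigma,\qquad\sum_i(\tr PA_i)^2\le q .
\]
So the conditional variances of the coordinates of $\cA(J)$ add up to at least $\frac2n(\frac34n\sigma-1)\ge\sigma$. Every estimator of $\Pi J$ therefore has root mean square Frobenius error at least $\sqrt\sigma$.

By \eqref{reveal}, every estimator of $Y$ has root mean square Frobenius error at least
\[
(\tanh t)(1-0.1\sqrt2)\sqrt\sigma\ge0.017\sqrt\sigma .
\]
Finally, $\|\cdot\|^2\ge\|\cdot\|_F^2/n$ and $n\le18Q$.
\end{proof}

\section{Structured problems}

\subsection{Block-diagonal constraints}

Keep the constraints of Section~6. For $d=1$ they are those of the MaxCut relaxation treated in \cite{lin,cl}. For larger $d$ they are those of orthogonal synchronization. Here Assumption~\ref{cond} needs no verification.

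\begin{proposition}
If $\|C\|\le a$, then $\exp(1-e^{2a})\,I\preceq nX^\star\preceq e^{2a}I$.
\end{proposition}

\begin{proof}
The problem is strictly feasible, so $nX^\star=e^{Y-C}$ with $Y$ block-diagonal. Let $v$ be a unit eigenvector of $Y$ supported in one block, with eigenvalue $\theta$. The constraints give $v^Te^{Y-C}v=1$. By Jensen's inequality, $\theta\le a$. Hence $Y-C\preceq2aI$.

For $t\le2a$ we have $e^t\le e^{2a}/(1+2a-t)$. Since inversion reverses the semidefinite order,
\[
e^{Y-C}\preceq e^{2a}\bigl((1+2a)I-Y+C\bigr)^{-1}\preceq e^{2a}\bigl((1+a)I-Y\bigr)^{-1}.
\]
Evaluating at $v$ gives $\theta\ge1+a-e^{2a}$. Hence $Y-C\succeq(1-e^{2a})I$.
\end{proof}

Fix $a$, $d$ and $\epsilon$. For every cost matrix with $\|C\|\le a$, a polylogarithmic number of products then gives the dual solution within $\epsilon$ in spectral norm. It also gives $\tr(CX^\star)$ within $O(n^{-1/2})$. This follows from Theorem~\ref{main}(ii) and an ordinary Gaussian trace estimate of $C\hat X$, whose Frobenius norm is $O(n^{-1/2})$.

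\subsection{Matrix completion}

Suppose that the prescribed entries are the diagonal and the edges of a graph of maximal degree $\Delta$. Then $\sigma=1+\Delta/2$, and a product costs $O(m)$ operations. The projector $\Pi$ is entrywise multiplication by a matrix whose rows have norm at most $\sqrt{1+\Delta}$, so $\gamma\le\sqrt{1+\Delta}$.

Take $C=0$ and $\epsilon=1/(10\kappa)$. Under Assumption~\ref{cond}, Algorithm~\ref{algo} finds an exact positive definite completion, as the sum of a low-rank matrix and a sparse one, in
\[
\widetilde O\bigl(\kappa^5(1+\Delta)^{3/2}\,m\bigr)
\]
operations. For bounded $\kappa$, this is nearly linear when the degree is bounded. It is $o(n^3)$ whenever $\Delta\le n^{\alpha}$ with $\alpha<4/5$.

\section{Conclusion}

With complex weights, random probing loses only a constant factor in variance, and its bias becomes negligible. For well-conditioned states this answers the question of \cite{hen}: up to logarithms, $1+\sigma$ probes do the work of $n$ eigenvectors, and no final eigendecomposition is needed to satisfy the equations exactly.

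The scope is limited in several ways. The bounds are polynomial in the condition number, so they say little near the boundary of the moment body or at low temperature. The gain in running time requires cheap products, and it disappears for dense unstructured data. The lower bound uses an unknown cost matrix and concerns spectral accuracy; we have none for certificates alone. The logarithmic factors have not been optimized, and we report no numerical experiments.

It would be useful to know whether the factor $\gamma$ in the cost of a probe can be removed, and whether the same cancellation extends to quasi-Newton iterations.

\end{document}
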